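# Dataset Distillation Costs Between One and Four Examples per Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dataset distillation replaces a training set by a few synthetic examples on which a new model can be trained from scratch. How few examples a task requires is largely unknown for neural networks: existing size guarantees concern kernel models, or a special task family with a fixed initialization and a two-phase training schedule. We determine this number up to a factor of four for two-layer ReLU networks with weight decay, for every task and every accuracy. If the smallest network that solves the task has $k$ neurons, then making all minimizers of the training loss solve it requires $k$ synthetic examples, and $4k$ suffice. The construction is explicit, and it works with plain gradient descent. With suitable step size and weight decay, a randomly initialized student of polynomial width, with both layers trained together, approximates any prescribed $k$-neuron network uniformly after polynomially many steps on $4k$ examples. In contrast, exact recovery from selected real inputs in dimension $d$ requires $k(d+1)$ examples for almost every network, even with arbitrary relabeling. The construction extends to leaky ReLU networks of any depth trained layer by layer.

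## 1. Introduction

### 1.1 Background

The cost of storing data and training on it has grown with the scale of deep learning. *Dataset distillation* (DD) reduces this cost by synthesizing a small dataset on which a freshly initialized network learns as well as on the original one (T. Wang et al., 2018; Zhao et al., 2021). Experiments suggest that the number of examples needed depends on the difficulty of the task, that one distilled set can serve many students, and that synthesis beats selection. A theory of DD should identify the property of the task that sets this number.

The first results concerned linear and kernel regression (Izzo and Zou, 2023; Maalouf et al., 2023; Y. Chen et al., 2024). Kinoshita, Nishikawa and Toyoizumi (2026) went beyond these models. For a polynomial of $r$ directions of a Gaussian input in $\mathbb R^d$, they showed that gradient-based DD finds those directions and retrains a width-$L$ network from $\tilde\Theta(r^2d+L)$ stored numbers. They proposed that distilled size should in general follow the complexity of the task. Their theorem needs a non-degenerate expected Hessian and a reference initialization known to the distiller. Its first layer moves for one step only, and it comes with no lower bound.

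We prove a precise form of their proposal for arbitrary tasks. The relevant complexity is the number of neurons in the smallest network that solves the task. The main step is to show that every two-layer network can be transferred to a randomly initialized student by gradient descent on four examples per neuron.

**Table 1.** Comparison with prior work. Here $q$ is the feature dimension of the kernel, and $k^\ast$ is the least width that solves the task.

| | Task | Retraining | Initialization | Distilled points |
|---|---|---|---|---|
| Y. Chen et al. (2024) | Any | Ridge regression, general kernel | Not applicable | $O(q)$ |
| Kinoshita et al. (2026) | Gaussian multi-index polynomial | One first-layer step, then last layer | Fixed, known | $\tilde O(r^2)+O(L)$ |
| **This work** | **Any** | **Both layers together** | **Random, unknown** | **$4k^\ast$, and $k^\ast$ are necessary** |

### 1.2 Contributions

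- For every two-layer network with $k$ neurons in general position, we construct $4k$ examples on which all minimizers of the regularized loss compute exactly that network, at every width $L\ge k$ (Theorem 4.1).
- We prove that gradient descent from a random initialization converges to that network on these examples. The required width and number of steps are polynomial, and the input dimension enters only through a logarithm (Theorem 4.2 and Corollary 4.3).
- We show that the optimal distilled size of every task lies between $k^\ast$ and $4k^\ast$ (Theorem 4.4). We also give lower bounds for all rotation-equivariant training procedures and for data selection (Theorems 4.5 and 4.6).
- We extend the construction to any depth under layer-wise training (Theorem 4.7).

### 1.3 Related Works

Three bodies of work are relevant.

In the theory of DD, the closest result is that of Kinoshita et al. (2026). Luo and Xu (2025) derive scaling laws under contractivity assumptions on the training dynamics. Our distiller reads only a trained network, as do the decoupled methods of Yin et al. (2023). Our result for deep networks uses one dataset per training phase, as in the progressive DD of X. Chen et al. (2024).

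Machine teaching asks for the smallest training set that leads a learner to a given model. This teaching dimension is known for regularized linear learners (Liu and Zhu, 2016) and has been bounded for regularized kernel learners (Qian et al., 2022). Our choice of labels follows the idea of Liu and Zhu of solving the optimality conditions for the data. Those learners are convex, so stationarity of the target suffices. For a network, one must also exclude other minimizers and show that training reaches the target.

Recovery of planted networks is often analyzed through dual certificates (Duval and Peyré, 2015). Akiyama and Suzuki (2021) recover teachers with orthogonal neurons and positive output weights from $\mathrm{poly}(k,d)$ random samples, using norm-dependent step sizes. Y. Wang et al. (2022) and Del Grande et al. (2026) give conditions on the data for uniqueness and recovery. We construct a certificate for every teacher in general position.

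Several of our tools have precedents. The four-point block is the four-neuron slab of Bubeck et al. (2020), with the roles of inputs and weights exchanged. Their slabs need to behave well only at finitely many points, whereas ours must satisfy a bound on the whole sphere, including where slabs cross. Locating neurons by their kinks along a line is standard in model extraction (Carlini et al., 2020). Our logarithmic potential adapts the mirror descent view of Chizat (2022), and we separate smooth from non-smooth regions as Akiyama and Suzuki do.

**Organization.** Section 2 formulates DD, and Section 3 specifies the model and the algorithms. Section 4 states the results and sketches the proof. Section 5 works out an example, and Section 6 discusses limitations. Complete proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. For $x\in\mathbb R^d$ we set $\bar x=(x,1)$, and $u_0=(0,\dots,0,1)\in\mathbb R^{d+1}$. Functions are compared on all of $\mathbb R^d$ in the norm $\|f\|_\ast=\sup_x|f(x)|/\|\bar x\|$.

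## 2. Preliminaries

### 2.1 General Strategy

A model $f_\theta$ is trained on a dataset $\mathcal D=\{(x_m,y_m)\}_{m=1}^M$ through the loss
$$
\mathcal L_\lambda(\theta,\mathcal D)=\frac1{2M}\sum_{m=1}^M\big(f_\theta(x_m)-y_m\big)^2+\frac\lambda2\|\theta\|^2,\qquad \lambda>0 .
$$
DD has three phases. *Teacher training* produces a network $f^\circ$ from the real data, by any method. *Distillation* produces a synthetic dataset $\mathcal D^S$ together with a step size and a weight decay. *Retraining* fits a new network, the student, using $\mathcal D^S$ alone.

### 2.2 Distilled Size

Let $\mathcal R(f)$ be the population risk. We use the usual bilevel formulation of DD, and require success for every solution of the inner problem.

**Definition 2.1.** A dataset $\mathcal D$ is *$\epsilon$-good for $(\lambda,L)$* if every global minimizer $\theta$ of $\mathcal L_\lambda(\cdot,\mathcal D)$ over networks of width $L$ satisfies $\mathcal R(f_\theta)<\epsilon$.

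Minimizers exist because the loss is continuous and coercive. Whether gradient descent finds them is a separate question, which Theorem 4.2 answers for our datasets.

## 3. Problem Setting and Assumptions

### 3.1 Task Setup

**Assumption 3.1.** The risk $\mathcal R$ is continuous with respect to $\|\cdot\|_\ast$.

This holds for the squared and the absolute error under any distribution of $(x,y)$ with finite second moments.

**Definition 3.2.** The *neuron complexity* $k^\ast(\epsilon)$ of the task is the least $k\ge1$ for which some two-layer network of width $k$ has risk below $\epsilon$.

### 3.2 Trained Model

Fix $\mu\in[0,1/2]$ and let $\sigma(t)=\max\{t,\mu t\}$. The case $\mu=0$ is the ReLU. The student is
$$
f_\theta(x)=\sum_{i=1}^La_i\,\sigma(\langle w_i,\bar x\rangle),\qquad \theta_i=(a_i,w_i)\in\mathbb R\times\mathbb R^{d+1},
$$
where the last coordinate of $w_i$ is the bias. By homogeneity, the teacher can be written as
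$$
f^\circ(x)=\sum_{j=1}^ks_j\alpha_j\,\sigma(\langle u_j,\bar x\rangle),\qquad s_j\in\{\pm1\},\quad \alpha_j>0,\quad \|u_j\|=1 .
$$
Its *path norm* is $A=\sum_j\alpha_j$.

**Assumption 3.3.** There is $\Delta\in(0,1]$ such that $1-\langle u_j,u_l\rangle^2\ge\Delta^2$ for all $0\le j<l\le k$.

This says only that no neuron is constant and no two neurons are parallel. In particular, $k$ may exceed $d$. Corollary 4.3 removes the assumption. Throughout, we set
$$
\gamma=\frac{\Delta}{(k+1)^3}\le\frac1{8k},\qquad \delta=\frac{\gamma^4}2 .
$$

**Assumption 3.4.** The initial neurons are i.i.d., with $w_i\sim N(0,\varsigma^2I_{d+1})$ for some $\varsigma>0$. Each $a_i$ is symmetrically distributed and independent of $w_i$.

### 3.3 Optimization Dynamics and Algorithms

**Distillation.** Algorithm 1 draws a line through the input space. Wherever the line crosses the kink of a teacher neuron, it places a small cluster of four points.

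> **Algorithm 1: Dataset Distillation**
>
> **Input:** a teacher $f^\circ$ satisfying Assumption 3.3, and $\lambda>0$. Let $V=\mathrm{span}\{u_0,\dots,u_k\}$ and $M=4k$.
>
> *I. Choice of a line.* Draw independent uniform unit vectors $g\in V\cap u_0^\perp$ and $h\in V$. Flip $h$ so that $\langle h,u_0\rangle\ge0$, and put $\tau_j=\langle h,u_j\rangle/\langle g,u_j\rangle$. Repeat until, for all $j\in[k]$ and $l\in[k]\setminus\{j\}$,
> $$\langle h,u_0\rangle\ge\gamma,\qquad|\langle g,u_j\rangle|\ge\gamma,\qquad|\tau_j-\tau_l|\ge\gamma. \tag{1}$$
>
> *II. Inputs.* Put $n_j=h-\tau_jg$ and $g_j=\mathrm{sign}(\langle g,u_j\rangle)\,g$. For each index $m=(j,\iota,\iota')\in[k]\times\{\pm1\}^2$, set
> $$\zeta_m=n_j+\iota\gamma^2g_j+\iota'\delta u_j,\qquad \chi_m=\langle\zeta_m,u_0\rangle,\qquad \bar x_m=\zeta_m/\chi_m .$$
>
> *III. Labels.* Set $c_m=\dfrac{s_j\,\iota\iota'\,\chi_m}{2(1-\mu)\delta}$ and $y_m=f^\circ(x_m)+M\lambda c_m$.
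>
> **Output:** $\mathcal D^S=\{(x_m,y_m)\}_m$.

Step I takes at most two rounds in expectation (Lemma A.1). All our results hold for every pair $(g,h)$ that satisfies (1).

**Retraining.** The student runs full-batch gradient descent on all parameters with a constant step size:
$$
\theta^{(t+1)}=\theta^{(t)}-\eta\,\nabla\mathcal L_\lambda(\theta^{(t)},\mathcal D^S). \tag{2}
$$
Gradients are computed by the chain rule, with any convention $\sigma'(0)\in[\mu,1]$.

## 4. Main Result

We first show that $\mathcal D^S$ determines the teacher and that gradient descent recovers it. We then turn to the optimality of its size, and to deep networks.

### 4.1 Exact Distillation and Retraining

**Theorem 4.1 (Exact Distillation).** *Under Assumption 3.3, for every $\lambda>0$ and $L\ge k$, every global minimizer $\theta$ of $\mathcal L_\lambda(\cdot,\mathcal D^S)$ satisfies $f_\theta=f^\circ$ on $\mathbb R^d$. The same holds for every $\theta$ of least norm that interpolates the correctly labeled points $(x_m,f^\circ(x_m))$.*

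The proof is in Appendix A. The next theorem, proved in Appendix B, is our central result.

**Theorem 4.2 (Retraining from Random Initialization).** *Under Assumptions 3.3 and 3.4, let $\beta\in(0,1)$ and suppose that*
$$
R\ge12(1+A)\gamma^{-6},\qquad \lambda\ge R^6,\qquad 0<\eta\le\frac1{R^4\lambda},\qquad L\ge400\,\gamma^{-5}\log\frac k\beta .
$$
*With probability at least $1-\beta-\mathbb P(\|\theta^{(0)}\|>R)$, the iterates (2) satisfy*
$$
\|f_{\theta^{(t)}}-f^\circ\|_\ast\le R^6\left(\frac{\log(4R/\varsigma)}{\eta t}\right)^{1/4}\qquad\text{for all } t\ge1 .
$$

Call the initialization *normalized* if $\varsigma^2=1/(L(d+1))$ and $a_i=\pm L^{-1/2}$. Then $\mathbb P(\|\theta^{(0)}\|>R)\le2/R^2$, so one dataset and one pair $(\eta,\lambda)$ serve all sufficiently large widths. Larger initializations are covered by increasing $R$.

**Corollary 4.3 (Arbitrary Networks).** *Let $f$ be any two-layer network with $k$ neurons and path norm at most $A$, where $A\ge1$. Let $\epsilon\in(0,1)$, and use the normalized initialization.*

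1. *There are a dataset of at most $4k$ points, a pair $(\eta,\lambda)$ and a number $P=\mathrm{poly}(k,A,1/\epsilon)$ with the following property. For each $L\ge P$, with probability at least $0.99$, we have $\|f_{\theta^{(t)}}-f\|_\ast\le\epsilon$ for all $t\ge P\log(Ld)$.*
2. *If the input distribution satisfies $\mathbb E[\bar x\bar x^\top]\preceq I$, the same holds for the error in $L^2$ with $O(A^2/\epsilon^2)$ points and $P=\mathrm{poly}(A/\epsilon)$, whatever $k$ and $d$ are.*

Under cryptographic assumptions, two-layer ReLU networks of polynomial size cannot be learned efficiently from slightly noisy Gaussian samples (Li et al., 2025). Corollary 4.3 shows that this difficulty falls entirely on teacher training. Once a network of polynomial size and path norm is known, a few examples make it easy to learn.

### 4.2 Optimal Distilled Size

**Theorem 4.4 (Distilled Size and Neuron Complexity).** *Under Assumption 3.1, let $k^\ast=k^\ast(\epsilon)$ be finite.*

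1. *Every nonempty dataset that is $\epsilon$-good for some $(\lambda,L)$ has at least $k^\ast$ points.*
2. *For every $\lambda>0$, some dataset of $4k^\ast$ points is $\epsilon$-good for $(\lambda,L)$ for all $L\ge k^\ast$. It is an output of Algorithm 1. Under the conditions of Theorem 4.2, gradient descent on it reaches risk below $\epsilon$ with the probability stated there.*

Thus compressing the data and compressing the model have the same optimal size, up to a factor of four, for each task separately.

As an example, take a multi-index target $\sigma^\ast(B^\top x)$ with Gaussian inputs, $B^\top B=I_r$, and any square-integrable link $\sigma^\ast$. Approximating $\sigma^\ast$ in $\mathbb R^r$ gives a teacher whose width does not depend on $d$. The distilled inputs then lie exactly in the column space of $B$, and no condition on the Hessian is needed.

The first part of Theorem 4.4 concerns training to optimality. When the teacher's weights are linearly independent, early stopping and deeper students do not help either. Call a randomized learner *equivariant* if, for every orthogonal $Q$, replacing each input $x_m$ by $Qx_m$ changes the law of its output $f$ to the law of $f\circ Q^\top$. This covers gradient descent, SGD and momentum methods on fully connected networks of any depth with an isotropically initialized first layer (cf. Ng, 2004).

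**Theorem 4.5 (Other Training Procedures).** *Let $k<d$, and suppose that the projections of $u_1,\dots,u_k$ onto the first $d$ coordinates are linearly independent. There is $\epsilon_0>0$, depending only on $f^\circ$, such that no equivariant learner given fewer than $k$ points outputs $f$ with $\|f-f^\circ\|_{L^2(N(0,I_d))}\le\epsilon_0$ with probability above $1/2$.*

The freedom to move the inputs is worth a factor of order $d$.

**Theorem 4.6 (Selection).** *Fix $\lambda>0$, signs $s_1,\dots,s_k$ and a countable pool $\mathcal X\subset\mathbb R^d$. For Lebesgue-almost every $(\alpha_ju_j)_{j\le k}\in\mathbb R^{k(d+1)}$, the following holds. If a dataset has inputs in $\mathcal X$ and arbitrary real labels, and at some width all minimizers of $\mathcal L_\lambda$ compute $f^\circ$, then it has at least $k(d+1)$ points.*

Corollary 4.3 and Theorems 4.4–4.6 are proved in Appendix C.

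### 4.3 Distillation of Deep Networks

Let $\mu>0$, and consider a teacher with $D$ hidden layers:
$$
F_0(x)=x,\qquad F_l(x)=\sigma\big(U_l\,\bar F_{l-1}(x)\big)\in\mathbb R^{k_l},\qquad f^\circ=\langle a^\circ,F_D\rangle .
$$
We may take the rows of each $U_l$ to be unit vectors and the entries of $a^\circ$ to be nonzero. Call the teacher *full-rank* if each $U_l$, with its bias column deleted, has full row rank.

The student is trained greedily (Belilovsky et al., 2019). Phase $l$ attaches a fresh two-layer network, with the normalized initialization, to the frozen layers. It runs (2) on a dataset $\mathcal D^S_l\subset\mathbb R^d\times\mathbb R$ and freezes any accumulation point of the iterates. The output weights are then discarded unless $l=D$.

**Theorem 4.7 (Arbitrary Depth).** *For every full-rank teacher there are datasets $\mathcal D_l^S$ of $4k_l$ points, pairs $(\eta_l,\lambda_l)$ and a width $L_0$ with the following property. For any student widths at least $L_0$, with probability at least $0.99$, the greedily trained student computes exactly $f^\circ$.*

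The proof is in Appendix D. We also show there that every teacher becomes full-rank once its input is padded with zeros, at the cost of a factor of at most $D$ in the number of points.

### 4.4 Proof Sketch

**(i) Certificate.** Consider the function $G(w)=\sum_mc_m\sigma(\langle w,\bar x_m\rangle)$ of a neuron's weights. The four points of cluster $j$ contribute $s_j\langle u_j,w\rangle$ near $u_j$, and zero outside a thin slab. Slabs cross, and their contributions could add up there. Because all clusters sit on one line, any two slabs cross only near the common subspace $\{g,h\}^\perp$, where every contribution is small. Hence $|G(w)|\le\|w\|$, with equality only along the lines spanned by the $u_j$.

**(ii) Decomposition of the loss.** Up to a constant, the loss equals
$$
\lambda\sum_i\Big(\tfrac12\|\theta_i\|^2-a_iG(w_i)\Big)+\frac1{2M}\sum_m\big(f_\theta(x_m)-f^\circ(x_m)\big)^2 .
$$
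Every term is nonnegative. The first sum vanishes only if each nonzero student neuron lies along a teacher neuron, and the second sum then fixes the function.

**(iii) Dynamics.** For large $\lambda$ the first sum controls the directions. Each neuron either decays geometrically or is captured forever by a cone around some $\pm u_j$. A random initialization puts a neuron in the cone around each $u_j$. We subtract the logarithms of the sizes of these $k$ neurons, weighted by $\alpha_j$, from $\|\theta\|^2/4$. With a small correction, this potential decreases at each step by a multiple of the excess loss, so the excess loss is summable.

## 5. Illustration

The case of one ReLU neuron can be checked by hand. Let $f^\circ(x)=\sigma(\langle v,x\rangle)$ with $\|v\|=1$. With a single cluster there are no crossings, so the cluster need not be small.

| $x_m$ | $3v$ | $v$ | $-v$ | $-3v$ |
|---|---|---|---|---|
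| $c_m$ | $1/2$ | $-1/2$ | $-1/2$ | $1/2$ |
| $y_m$ | $3+2\lambda$ | $1-2\lambda$ | $-2\lambda$ | $2\lambda$ |

Take a neuron with bias $b$ whose weight has inner product $q$ with $v$. Then $G$ is half the length of $[b-|q|,b+|q|]\cap[-2|q|,2|q|]$, so $0\le G\le|q|$. The first sum in (ii) therefore vanishes only for networks of the form $p\,\sigma(\langle v,x\rangle)+p'\sigma(-\langle v,x\rangle)$. The second sum forces $p=1$ and $p'=0$. Four points thus determine the neuron in every dimension and at every width.

## 6. Discussion and Conclusion

**Comparison with Prior Works.** Kinoshita et al. (2026) show that gradient matching discovers the latent subspace of a multi-index task. We ask what the best distilled set can achieve, and answer this for every task and for students whose width and initialization the distiller does not know. The two results are complementary. We do not show that gradient matching or performance matching finds our datasets, nor that the smallest teacher can be found efficiently.

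**Extension to Deeper Networks.** Theorem 4.7 uses leaky ReLUs, trains one layer at a time, and runs each phase to its limit. It has no matching lower bound. End-to-end training of deep students remains open.

**Other Limitations.** The exponents in Theorem 4.2 are large and have not been optimized, and we report no experiments. The theorem also needs a polynomially large $\lambda$, although the decay per step $\eta\lambda$ is small. The labels are then far from the teacher's outputs. For networks without biases on $\mathbb R^{d+1}$, the restriction on $\lambda$ disappears: the data $(\omega\bar x_m,\omega y_m)$ with hyperparameters $(\eta/\omega^2,\omega^2\lambda)$ generate the same iterates for every $\omega>0$. Convergence in polynomial time on the correctly labeled points is open, as is the best constant between one and four.

In summary, for two-layer networks with weight decay, the number of synthetic examples that a task needs is the number of neurons that it needs, up to a factor of four. Gradient descent from scratch attains this size.

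## Appendix A. Proof of Main Theorems: Distillation Phase

Write $z_m=\bar x_m$ and $\Gamma=4\gamma^{-6}$. Let $\Pi$ be the orthogonal projection onto $V$, and let $I_j$ be the set of the four indices of cluster $j$. Note that $z_m\in V$ and $n_j\perp u_j$.

### A.1 Choice of the Line

**Lemma A.1.** *Each round of Step I satisfies (1) with probability at least $1/2$.*

*Proof.* A uniform unit vector $\xi\in\mathbb R^n$ satisfies $\mathbb P(|\xi_1|<t)\le t\sqrt n$. This is immediate for $n\le2$, and for $n\ge3$ the density of $\xi_1$ is at most $\sqrt{n/(2\pi)}$.

The projection of $u_j$ onto $V\cap u_0^\perp$ has norm at least $\Delta$. Given $g$, the difference $\tau_j-\tau_l$ is the inner product of $h$ with $u_j/\langle g,u_j\rangle-u_l/\langle g,u_l\rangle$. This vector has norm at least $\Delta$, since its component orthogonal to $u_l$ does. So each of the at most $(k+1)^2/2$ conditions in (1) fails with probability at most $\gamma\sqrt{k+1}/\Delta=(k+1)^{-5/2}$. ∎

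### A.2 The Certificate

Let $G(w)=\sum_mc_m\sigma(\langle w,z_m\rangle)$, and define the convex cones
$$
C_j=\{w:\langle w,z_m\rangle\langle u_j,z_m\rangle>0\text{ for all }m\},\qquad K_j=\{w\in C_j:\langle u_j,w\rangle\ge\gamma\|\Pi w\|\}.
$$

**Lemma A.2.** *The function $G$ is even, and the following hold.*

- *(a) $\|z_m\|\le\Gamma$, $\;M\max_m|c_m|\le\Gamma$, and $\sum_m|c_m|\|z_m\|\le\Gamma/2$.*
- *(b) $|G(w)|\le\max\{\|w\|/2,\ \max_{j\in[k]}|\langle u_j,w\rangle|\}$ for all $w$.*
- *(c) $K_j$ contains the closed ball of radius $1/\Gamma$ around $u_j$, and $G(w)=s_j\langle u_j,w\rangle$ on $C_j$.*
- *(d) If $w\sim N(0,I_{d+1})$, then $\mathbb P(w\in K_j,\ \langle u_j,w\rangle\ge1)\ge\gamma^5/200$.*
- *(e) For $j,l\in[k]$,*
$$
\sum_{m\in I_j}c_mz_m=0,\qquad \sum_{m\in I_j}c_m\sigma(\langle u_l,z_m\rangle)=s_j\mathbf 1_{j=l},\qquad u_j=(1-\mu)s_j\sum_{m=(j,1,\pm1)}c_mz_m .
$$

*Proof.* (a) We have $\|n_j\|,\|\zeta_m\|\le2/\gamma$ and $\gamma/2\le\chi_m\le2$. Hence $\|z_m\|\le4/\gamma^2$, $|c_m|\le4/\gamma^4$ and $|c_m|\|z_m\|\le4/\gamma^5$. Now use $M\le1/(2\gamma)$.

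For the other parts, define
$$
H(X,Y,q)=\frac12\sum_{\iota,\iota'=\pm1}\iota\iota'\max\{0,\,X+\iota Y+\iota'q\}.
$$
This function is odd in $Y$ and odd in $q$. For $Y,q\ge0$,
$$
2H=\int_{-q}^q\big(\mathbf 1_{X+Y+t>0}-\mathbf 1_{X-Y+t>0}\big)\,dt=\mathrm{length}\big([X-q,X+q]\cap[-Y,Y]\big).
$$
Therefore $H$ is even in $X$, and
$$
|H|\le\min\{|Y|,|q|\},\qquad H=0\ \text{ if }|X|\ge|Y|+|q|,\qquad H=q\ \text{ if }Y\ge|X|+|q|. \tag{3}
$$
Write $\sigma(t)=\mu t+(1-\mu)\max\{0,t\}$. The linear parts cancel within each cluster, so $G=\sum_js_jG_j$ with
$$
G_j(w)=H\Big(\frac{\langle n_j,w\rangle}\delta,\ \frac{2\langle g_j,w\rangle}{\gamma^2},\ \langle u_j,w\rangle\Big).
$$
In particular $G$ is even.

(b) Let $\|w\|=1$ and $\xi=|\langle g,w\rangle|$. If at most one $G_j(w)$ is nonzero, the claim follows from (3). Suppose that $G_j(w)$ and $G_l(w)$ are both nonzero, with $j\neq l$. By (3), both $|\langle n_j,w\rangle|$ and $|\langle n_l,w\rangle|$ are below $\gamma^2\xi+\delta$. Since $n_l-n_j=(\tau_j-\tau_l)g$, we get $\gamma\xi\le2\gamma^2\xi+2\delta$, and so $\xi\le2\gamma^3$. By (3), each of the $k$ terms of $G(w)$ then has absolute value at most $2\xi/\gamma^2\le4\gamma$. Thus $|G(w)|\le4k\gamma\le1/2$.

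(c) Consider the cone
$$
W_j=\{w:\langle g_j,w\rangle\ge\gamma^2\|w\|,\ |\langle n_j,w\rangle|<\delta\|w\|\},
$$
which contains $u_j$. Take a unit vector $w\in W_j$ and put $\xi=\langle g_j,w\rangle\ge\gamma^2$.

For cluster $j$, the arguments of $H$ satisfy $Y\ge2>|X|+|q|$. So $\langle\zeta_m,w\rangle$ has sign $\iota$, and $G_j(w)=\langle u_j,w\rangle$. For $m\in I_l$ with $l\ne j$,
$$
\big|\langle\zeta_m,w\rangle-(\tau_j-\tau_l)\langle g,w\rangle\big|<2\delta+\gamma^2\xi\le2\gamma^2\xi<\gamma\xi .
$$
So these four inner products all have the sign of $(\tau_j-\tau_l)\langle g,u_j\rangle$, and $G_l(w)=0$.

All signs are thus nonzero and constant on $W_j$. Hence $W_j\subset C_j$, and $G=s_j\langle u_j,\cdot\rangle$ on $W_j$.

If $\|w-u_j\|\le1/\Gamma$, then $1/2\le\|w\|\le2$, $\langle g_j,w\rangle\ge\gamma/2$, $|\langle n_j,w\rangle|\le\gamma\delta$ and $\langle u_j,w\rangle\ge1/2$. So this ball lies in $W_j\cap K_j$. Since $G$ is linear on $C_j$, the formula for $G$ extends from the ball to all of $C_j$.

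(d) Decompose $\Pi w=qu_j+\omega n_j/\|n_j\|+w'$ orthogonally. The three parts are independent standard Gaussians, and $w'$ has dimension at most $k-1$. Consider the event
$$
q\ge1,\qquad|\omega|<\gamma\delta/2,\qquad\|w'\|^2\le2k,\qquad\langle g_j,\Pi w-qu_j\rangle\ge0 .
$$
By Markov's inequality and the symmetry $(\omega,w')\mapsto-(\omega,w')$, its probability is at least $0.15\cdot0.39\gamma\delta\cdot\frac12\cdot\frac12\ge\gamma^5/200$.

On this event, $1\le\|\Pi w\|\le q\sqrt{2k+2}\le q/\gamma$. Hence $\langle g_j,w\rangle\ge\gamma q\ge\gamma^2\|\Pi w\|$ and $|\langle n_j,w\rangle|<\delta\le\delta\|\Pi w\|$. So $\Pi w\in W_j$. As all $z_m$ lie in $V$, it follows that $w\in K_j$.

(e) The first and third identities follow from $c_mz_m=s_j\iota\iota'\zeta_m/(2(1-\mu)\delta)$. The second says that $G_j(u_l)=\mathbf 1_{j=l}$, which was shown in (c). ∎

### A.3 Decomposition of the Loss

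Let $e=f_\theta-f^\circ$ and $\langle f,f'\rangle_M=\frac1M\sum_mf(x_m)f'(x_m)$, with associated seminorm $\|\cdot\|_M$. Define
$$
\phi(a,w)=\tfrac12(a^2+\|w\|^2)-aG(w),\qquad \Phi=\sum_i\phi(\theta_i),\qquad E_\kappa=\Phi+\frac\kappa2\|e\|_M^2 .
$$
Since $G(u_j)=s_j$, we have $\sum_mc_me(x_m)=\sum_ia_iG(w_i)-A$. Equivalently,
$$
\tfrac12\|\theta\|^2=\Phi+A+\sum_mc_me(x_m). \tag{4}
$$
Expanding the squares $(e(x_m)-M\lambda c_m)^2$ and using (4) gives
$$
\mathcal L_\lambda(\theta,\mathcal D^S)=\lambda E_{1/\lambda}(\theta)+\lambda A+\frac{M\lambda^2}2\sum_mc_m^2 . \tag{5}
$$

**Definition A.3.** For $u=\pm u_j$ with $j\in[k]$, put $K(u)=\pm K_j$. A neuron $(a,w)$ is *captured by $u$* if $s_ja\ge0$ and $w\in K(u)$. A neuron captured by no such $u$ is *free*.

Since $G$ is even, Lemma A.2(c) gives $G(w)=s_j\langle u,w\rangle$ and $\nabla G(w)=s_ju$ on $K(u)$. In particular, these $2k$ cones are disjoint.

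**Lemma A.4.** *If $\theta_i=(a,w)$ is captured by $u$ and $q=\langle u,w\rangle$, then*
$$
\phi(\theta_i)=\tfrac12(|a|-q)^2+\tfrac12\|w-qu\|^2 .
$$
*If $\theta_i$ is free, then $\phi(\theta_i)\ge\|\theta_i\|^2/(4\Gamma^2)$. In both cases, $\|\nabla\phi(\theta_i)\|^2\le4\Gamma^4\phi(\theta_i)$.*

*Proof.* For a captured neuron, $aG(w)=|a|q$, which gives the formula. Moreover, $\|\nabla\phi\|^2=2(|a|-q)^2+\|w-qu\|^2\le4\phi$.

Let the neuron be free. If $w=0$ or $w$ lies in some $K(u)$, then $aG(w)\le0$ and $\phi\ge\|\theta_i\|^2/2$. Otherwise, by Lemma A.2(c), $w/\|w\|$ is at distance more than $1/\Gamma$ from every $\pm u_j$. Lemma A.2(b) then gives $|G(w)|\le(1-\frac1{2\Gamma^2})\|w\|$. The lower bound follows from $|a|\|w\|\le\|\theta_i\|^2/2$.

Finally, $\|\nabla G\|\le\Gamma/2$ by Lemma A.2(a). So $\|\nabla\phi\|\le(1+\Gamma/2)\|\theta_i\|\le\Gamma\|\theta_i\|$, which gives the last claim for free neurons. ∎

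### A.4 From the Loss to the Function

**Lemma A.5.** *If $R\ge3\Gamma(1+A)$ and $\|\theta\|\le R$, then $\|f_\theta-f^\circ\|_\ast\le R^4E_1(\theta)^{1/4}$.*

*Proof.* Write $E=E_1(\theta)$. The left side is at most $R^2/2+A\le R^4$, so we may assume $E\le1$.

Form a network $\tilde f$ by deleting the free neurons and replacing $w$ by $qu$ in each captured neuron. By Lemma A.4, the function computed by neuron $i$ changes by at most $\Gamma\|\theta_i\|\sqrt{\phi(\theta_i)}$ in $\|\cdot\|_\ast$. By the Cauchy–Schwarz inequality, $\|f_\theta-\tilde f\|_\ast\le\Gamma R\sqrt E$.

Since $\sigma(-t)=\sigma(t)-(1+\mu)t$, the function $\psi=\tilde f-f^\circ$ has the form
$$
\psi(x)=\sum_j\xi_j\sigma(\langle u_j,\bar x\rangle)+\langle b,\bar x\rangle,\qquad b=\sum_jb_ju_j,\qquad\sum_j|b_j|\le R^2 .
$$
On the data it satisfies
$$
\omega:=\max_m|\psi(x_m)|\le\sqrt{2ME}+\Gamma^2R\sqrt E\le2\Gamma^2R\sqrt E .
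$$
The first two identities in Lemma A.2(e) give $s_j\xi_j=\sum_{m\in I_j}c_m\psi(x_m)$. Hence $\sum_j|\xi_j|\le\Gamma\omega$, and $|\langle b,z_m\rangle|\le2\Gamma^2\omega$ for all $m$.

The third identity and $|c_m|\le\Gamma/4$ now give $|\langle b,u_j\rangle|\le\Gamma^3\omega$. So $\|b\|^2=\sum_jb_j\langle b,u_j\rangle\le R^2\Gamma^3\omega$. Altogether, using $\Gamma\le R/3$,
$$
\|f_\theta-f^\circ\|_\ast\le\Gamma R\sqrt E+2\Gamma^3R\sqrt E+\sqrt2\,\Gamma^{5/2}R^{3/2}E^{1/4}\le R^4E^{1/4}.\qquad∎
$$

*Proof of Theorem 4.1.* By Lemma A.4, $\Phi\ge0$. The parameter with neurons $(s_j\sqrt{\alpha_j},\sqrt{\alpha_j}u_j)$ and $L-k$ zero neurons has $\Phi=0$ and $e=0$. By (5), every minimizer of the loss therefore has $E_1=0$. By (4), so does every interpolant of least norm. Apply Lemma A.5 with $R$ large enough. ∎

## Appendix B. Proof of Main Theorems: Retraining Phase

### B.1 Formulation of the Dynamics

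Put $\kappa=1/\lambda$, $\nu=\eta\lambda$ and $E=E_\kappa$. By (5), the update (2) is $\theta^+=\theta-\nu\nabla E(\theta)$. The hypotheses of Theorem 4.2 imply
$$
R\ge3\Gamma(1+A),\qquad\kappa\le\frac1{16\Gamma^4R^2},\qquad\nu\le\frac1{4\Gamma^4}. \tag{6}
$$
Throughout this appendix we assume $\|\theta^{(0)}\|\le R$. The gradient with respect to neuron $i$ is
$$
\nabla_iE=\nabla\phi(\theta_i)-\big(\langle P_i,w_i\rangle,\ a_iP_i\big),\qquad P_i=-\frac\kappa M\sum_me(x_m)\,\sigma'(\langle w_i,z_m\rangle)\,z_m\in V .
$$
We have $\|P_i\|\le\rho:=\kappa\Gamma\|e\|_M$. Whenever $\|\theta\|^2\le2R^2$, we have $\|e\|_M\le\Gamma(R^2+A)\le2\Gamma R^2$, and therefore
$$
\rho\le\frac1{8\Gamma^2},\qquad\|\nabla_iE\|\le(1+\Gamma/2+\rho)\|\theta_i\|\le\Gamma\|\theta_i\| . \tag{7}
$$
The identity $\sigma(t)=t\sigma'(t)$ holds for all $t$, including $t=0$. It gives
$$
\langle\theta_i,\nabla_iE\rangle=2\phi(\theta_i)-2a_i\langle P_i,w_i\rangle,\qquad\langle\theta,\nabla E\rangle=2\Phi+2\kappa\langle e,f_\theta\rangle_M . \tag{8}
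$$

### B.2 Boundedness

**Lemma B.1.** *All iterates satisfy $\|\theta\|\le R$ and*
$$
\tfrac14\|\theta^+\|^2-\tfrac14\|\theta\|^2\le-\nu\Big(\tfrac12\Phi+\tfrac34\kappa\|e\|_M^2+\kappa\langle e,f^\circ\rangle_M\Big). \tag{9}
$$

*Proof.* Suppose $\|\theta\|\le R$. By Lemma A.4 and (6),
$$
\|\nabla E\|^2\le8\Gamma^4\Phi+2\rho^2R^2\le8\Gamma^4\Phi+\kappa\|e\|_M^2 .
$$
Hence $\frac{\nu^2}4\|\nabla E\|^2\le\nu(\frac12\Phi+\frac\kappa4\|e\|_M^2)$. Expanding $\|\theta^+\|^2$ and using (8) with $f_\theta=e+f^\circ$ yields (9).

Next, $\langle e,f^\circ\rangle_M\ge-\frac14\|e\|_M^2-\Gamma^2A^2$. As $\kappa\le1$, the right side of (9) is at most
$$
-\frac{\nu\kappa}2\big(\Phi+\|e\|_M^2-2\Gamma^2A^2\big).
$$
Also $\sum_mc_me(x_m)\le\Gamma\|e\|_M\le\|e\|_M^2+\Gamma^2/4$. So (4) gives $\Phi+\|e\|_M^2\ge\frac12\|\theta\|^2-A-\Gamma^2/4$. Consequently,
$$
\|\theta^+\|^2\le(1-\nu\kappa)\|\theta\|^2+\nu\kappa\big(2A+\Gamma^2/2+4\Gamma^2A^2\big)\le R^2 .
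$$
The lemma follows by induction. ∎

### B.3 Captured and Free Neurons

**Lemma B.2.** *A neuron captured by $u$ remains captured by $u$. A free neuron satisfies $\|\theta_i^+\|^2\le(1-\frac\nu{2\Gamma^2})\|\theta_i\|^2$. Consequently, the sum $S_t$ of $\|\theta_i^{(t)}\|^2$ over the neurons that are free at time $t$ satisfies $S_t\le R^2(1-\frac\nu{2\Gamma^2})^t$.*

*Proof.* Let $\theta_i=(a,w)$ be captured by $u=\pm u_j$, and put $P=s_jP_i$. The update is
$$
s_ja^+=(1-\nu)|a|+\nu\langle u+P,w\rangle,\qquad w^+=(1-\nu)w+\nu|a|(u+P). \tag{10}
$$
Since $P\in V$, we have $\langle u+P,w\rangle\ge(\gamma-\rho)\|\Pi w\|\ge0$. So $s_ja^+\ge0$. By (7) and Lemma A.2(c), $u+P$ lies in the convex cone $K(u)$. Hence so does $w^+$.

For a free neuron, (7), (8) and Lemma A.4 give
$$
\|\theta_i^+\|^2\le\Big(1-\frac\nu{\Gamma^2}+2\nu\rho+\nu^2\Gamma^2\Big)\|\theta_i\|^2\le\Big(1-\frac\nu{2\Gamma^2}\Big)\|\theta_i\|^2 .
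$$
A neuron that is free at time $t$ was free at all earlier times, which proves the last claim. ∎

### B.4 Summability of the Excess Loss

Call the initialization *covering* if for each $j\in[k]$ some neuron $i_j$ is captured by $u_j$ and has $\langle u_j,w_{i_j}^{(0)}\rangle\ge\varsigma$. In that case $\varsigma\le R$, so $\Lambda:=\log(4R/\varsigma)\ge1$.

**Lemma B.3.** *If the initialization is covering, then $\sum_{t\ge0}E(\theta^{(t)})\le2R^2\Lambda/\nu$.*

*Proof.* Fix $j$ and follow the neuron $i_j$, which stays captured by $u=u_j$. With $P=s_jP_{i_j}$, define
$$
q=\langle u,w\rangle,\qquad v=\Pi w-qu,\qquad p=|a|+q,\qquad\vartheta=\|v\|/p .
$$
Since $w\in K_j$, we have $q>0$ and $\vartheta\le1/\gamma\le\Gamma$. From (10),
$$
p^+=p(1+\xi)\quad\text{with}\quad\xi=\nu\langle P,\,u+v/p\rangle,\qquad\|v^+\|\le(1-\nu)\|v\|+\nu\rho p .
$$
By (7), $|\xi|\le\nu\rho(1+\vartheta)\le\nu/4$. Therefore
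$$
\vartheta^+\le\frac{(1-\nu)\vartheta+\nu\rho}{1-\nu/4}\le\Big(1-\frac\nu2\Big)\vartheta+\frac\nu2\cdot4\rho .
$$
By convexity of the square,
$$
(\vartheta^+)^2\le(1-\nu/2)\vartheta^2+8\nu\rho^2 .
$$
We also have $\log(1+\xi)\ge\xi-\xi^2$, where
$$
\xi\ge\nu\langle P,u\rangle-\nu\rho^2-\frac\nu4\vartheta^2,\qquad\xi^2\le2\nu^2\rho^2(1+\vartheta^2)\le\nu\rho^2+\frac\nu4\vartheta^2 .
$$
When these estimates are combined, the terms in $\nu\vartheta^2$ cancel:
$$
\big(\log p^+-(\vartheta^+)^2\big)-\big(\log p-\vartheta^2\big)\ge\nu s_j\langle P_{i_j},u_j\rangle-10\nu\rho^2 . \tag{11}
$$
Because $w_{i_j}\in C_j$, it has the same activation pattern on the data as $u_j$. Hence
$$
\sum_j\alpha_js_j\langle P_{i_j},u_j\rangle=-\frac\kappa M\sum_me(x_m)\sum_js_j\alpha_j\sigma(\langle u_j,z_m\rangle)=-\kappa\langle e,f^\circ\rangle_M . \tag{12}
$$
Restore the index $j$ on $p$ and $\vartheta$, and define the potential
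$$
\Psi=\tfrac14\|\theta\|^2-\sum_j\alpha_j\big(\log p_j-\vartheta_j^2\big).
$$
Combine (9), (11) and (12). The terms $\langle e,f^\circ\rangle_M$ cancel, and $10A\kappa\Gamma^2\le1/2$ by (6). Thus
$$
\Psi^+-\Psi\le-\nu\Big(\tfrac12\Phi+\tfrac34\kappa\|e\|_M^2\Big)+10\nu A\kappa^2\Gamma^2\|e\|_M^2\le-\frac\nu2E .
$$
Initially $p_j\ge\varsigma$, and at all times $p_j\le\sqrt2R$. So the total decrease of $\Psi$ is at most
$$
R^2/4+A\Gamma^2+A\log(\sqrt2R/\varsigma)\le R^2\Lambda .\qquad∎
$$

### B.5 The Last Iterate

The loss can increase when a neuron crosses a kink. Only free neurons do so, which limits the increase.

**Lemma B.4.** *For all $t$, $E(\theta^{(t+1)})\le E(\theta^{(t)})+\nu\Gamma^2S_t$.*

*Proof.* Let $\theta=\theta^{(t)}$, and obtain $\theta'$ from $\theta$ by updating only the captured neurons. Then $\|\theta'\|^2\le2R^2$, so (7) holds along both segments $[\theta,\theta']$ and $[\theta',\theta^+]$.

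On the first segment each captured neuron stays in its open cone $\pm C_j$. There $E$ is a polynomial in these neurons. The Hessian of $\Phi$ has norm at most $2$, and that of $\frac\kappa2\|e\|_M^2$ has norm at most $2\kappa\Gamma^2R^2+\rho\le1$. The move is a gradient step in these variables with $\nu\le2/3$. Hence $E(\theta')\le E(\theta)$.

On the second segment, each free neuron moves by at most $\nu\Gamma\|\theta_i\|$. Its norm stays at most $\|\theta_i\|$ by Lemma B.2. Along this segment $E$ is continuous and piecewise polynomial, and the chain rule gives its derivative at all but finitely many points. (A pre-activation that vanishes on the whole segment has derivative zero, so the value of $\sigma'(0)$ plays no role.) By (7), $E(\theta^+)-E(\theta')\le\nu\Gamma^2S_t$. ∎

*Proof of Theorem 4.2.* Fix $j$. By Lemma A.2(d) and the symmetry of $a_i$, each neuron qualifies as $i_j$ with probability at least $\gamma^5/400$. So the initialization fails to be covering with probability at most $k\exp(-L\gamma^5/400)\le\beta$.

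Assume that it is covering and that $\|\theta^{(0)}\|\le R$. For $t<T$, Lemma B.4 gives
$$
E(\theta^{(T)})\le E(\theta^{(t)})+\nu\Gamma^2\sum_{s\ge t}S_s .
$$
Sum this over $t=0,\dots,T-1$. By Lemmas B.2 and B.3,
$$
T\,E(\theta^{(T)})\le\frac{2R^2\Lambda}\nu+\nu\Gamma^2\sum_{s\ge0}(s+1)S_s\le\frac{2R^2\Lambda}\nu+\frac{4\Gamma^6R^2}\nu\le\frac{R^8\Lambda}\nu .
$$
Since $E_1\le\lambda E$, we obtain $E_1(\theta^{(T)})\le R^8\Lambda/(\eta T)$. Lemma A.5 completes the proof. ∎

## Appendix C. Proof of Main Theorems: Distilled Size

### C.1 Proof of Corollary 4.3

Delete the zero neurons of $f$. If none remain, replace $f$ by a single neuron of arbitrarily small weight.

Put $\epsilon'=\epsilon/(2A)$. We move $u_1,\dots,u_k$ one at a time. For $u_j$, consider $k+1$ candidates on a great circle through $u_j$, at angles $0,\epsilon'/k,\dots,\epsilon'$ from it. Each of the at most $k$ lines spanned by the already fixed vectors $u_0,\dots,u_{j-1}$ makes an angle below $\epsilon'/(2k)$ with at most one candidate. So some candidate makes an angle of at least $\epsilon'/(2k)$ with all these lines, and we move $u_j$ there.

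The resulting teacher satisfies Assumption 3.3 with $\Delta=\epsilon'/(3k)$, and $\|f^\circ-f\|_\ast\le A\epsilon'=\epsilon/2$. Apply Theorem 4.2 with $\beta=0.005$ and with equality in the conditions on $R$, $\lambda$ and $\eta$. This proves the first part.

For the second part we use Maurey's sampling argument (Barron, 1993). Let $A'\le A$ be the path norm of $f$. Draw $k'=\lceil4A^2/\epsilon^2\rceil$ independent indices with probabilities $\alpha_j/A'$, and average the functions $A's_j\sigma(\langle u_j,\bar x\rangle)$. Each has mean $f$ and $L^2$ norm at most $A$. So the expected squared $L^2$ error of the average is at most $A^2/k'\le\epsilon^2/4$. Apply the first part, with accuracy $\epsilon/2$, to a realization with at most this error.

It remains to convert the error of the student to $L^2$ without a factor that depends on $d$. The proof of Lemma A.5 uses only the triangle inequality and the following bounds, which hold in $L^2$ when $\mathbb E[\bar x\bar x^\top]\preceq I$:
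$$
\|\sigma(\langle w,\bar x\rangle)-\sigma(\langle w',\bar x\rangle)\|_{L^2}\le\|w-w'\|,\qquad\|\langle b,\bar x\rangle\|_{L^2}\le\|b\| .
$$
Hence Lemma A.5, Theorem 4.2 and the perturbation estimate above all remain valid with $\|\cdot\|_\ast$ replaced by $\max\{\|\cdot\|_\ast,\|\cdot\|_{L^2}\}$. ∎

### C.2 Proof of Theorem 4.4

The first part is the standard Carathéodory argument (see Bach, 2017). Among the minimizers for a dataset of $M$ points, take one with the fewest nonzero neurons. Suppose it has more than $M$. Then the vectors $(a_i\sigma(\langle w_i,\bar x_m\rangle))_{m\le M}$ of its nonzero neurons satisfy a nontrivial linear relation, with coefficients $\xi_i$.

Multiply each such $\theta_i$ by $\sqrt{1+t\xi_i}$. The predictions on the data do not change, and $\|\theta\|^2$ is affine in $t$. By optimality at $t=0$, it is constant. Moving $t$ until one factor vanishes gives a minimizer with fewer nonzero neurons, a contradiction. So some minimizer has at most $M$ nonzero neurons. Its risk is below $\epsilon$, and therefore $M\ge k^\ast$.

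For the second part, take a network of width $k^\ast$ with risk below $\epsilon$. By Assumption 3.1, the risk stays below $\epsilon$ under small perturbations of the parameters. A generic perturbation has nonzero output weights and satisfies Assumption 3.3 for some $\Delta>0$. Apply Theorems 4.1 and 4.2 to it. ∎

### C.3 Proof of Theorem 4.5

Norms in this proof are those of $L^2(N(0,I_d))$. For a subspace $X\subset\mathbb R^d$ of dimension $k-1$, let $\mathrm{dev}(X)$ be the maximum of $\|f^\circ-f^\circ\circ Q\|$ over orthogonal maps $Q$ that fix $X$ pointwise.

Some teacher weight vector lies outside $X$, and $\dim X^\perp\ge2$. So these maps move the kink hyperplane of that neuron through infinitely many positions. But $f^\circ$ fails to be differentiable on exactly $k$ hyperplanes. Hence $\mathrm{dev}(X)>0$. The function $\mathrm{dev}$ is continuous on the compact Grassmannian, so its minimum is some $3\epsilon_0>0$.

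Fewer than $k$ inputs lie in some such $X$. The maximizing $Q$ leaves the dataset unchanged. By equivariance, the output is within $\epsilon_0$ of $f^\circ$ with the same probability as it is within $\epsilon_0$ of $f^\circ\circ Q$. These two events are disjoint, so each has probability at most $1/2$. ∎

### C.4 Proof of Theorem 4.6

We use three facts about semialgebraic sets (Bochnak et al., 1998, Chapter 2). Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A projection does not increase dimension. A projection with finite fibers preserves dimension.

Write $f_v$ for the teacher with $v_j=\alpha_ju_j$. Fix a width $L$ and $M<k(d+1)$ inputs from $\mathcal X$. Let $Z$ be the set of pairs $(y,v)\in\mathbb R^M\times\mathbb R^{k(d+1)}$ such that $f_v$ satisfies Assumption 3.3 for some $\Delta>0$ and every minimizer for the labels $y$ computes $f_v$. This set is semialgebraic.

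The function $f_v$ determines its $k$ kink hyperplanes and the jumps of its gradient across them. These determine the vectors $v_j$ up to signs and order. Since minimizers exist, each $y$ is thus paired with finitely many $v$, and $\dim Z\le M$.

The projection of $Z$ onto the $v$ coordinates therefore has dimension below $k(d+1)$, so it is a null set. There are countably many choices of $L$ and of the inputs, and almost every $v$ satisfies Assumption 3.3 for some $\Delta>0$. ∎

## Appendix D. Proof of Main Theorems: Deep Networks

### D.1 Proof of Theorem 4.7

Let $u_{l,j}$ be the rows of $U_l$. For phase $l$, define a two-layer teacher on $\mathbb R^{k_{l-1}}$, with $k_0=d$, by
$$
f_l(\xi)=\sum_j\sigma(\langle u_{l,j},\bar\xi\rangle)\quad(l<D),\qquad f_D(\xi)=\sum_ja_j^\circ\,\sigma(\langle u_{D,j},\bar\xi\rangle).
$$
By the rank condition, each $f_l$ satisfies Assumption 3.3 for some $\Delta>0$. Choose $R$, $\lambda_l$, $\eta_l$ and $L_0$ so that Theorem 4.2 applies to each $f_l$ with failure probability at most $0.01/D$. These choices do not depend on the input dimension.

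Let $\{(\xi_m,y_m)\}$ be the output of Algorithm 1 for $f_l$. As $\mu>0$, the activation is a bijection of $\mathbb R$, so $F_{l-1}$ is surjective. Choose $x_m$ with $F_{l-1}(x_m)=\xi_m$, and set $\mathcal D_l^S=\{(x_m,y_m)\}$.

We show by induction that after phase $l<D$ the frozen student layers compute $Q_lF_l$, for some matrix $Q_l$ with orthonormal columns. This holds for $l=0$ with $Q_0=I$.

In phase $l$, the new two-layer network sees the data $(Q_{l-1}\xi_m,y_m)$. Put $\bar Q=\mathrm{diag}(Q_{l-1},1)$. This map preserves inner products and the bias coordinate. So these data are the output of Algorithm 1 for the teacher with directions $\bar Qu_{l,j}$, run with the vectors $\bar Qg$ and $\bar Qh$.

By Appendix B, except with probability $0.01/D$, the iterates are bounded and $E\to0$. Every accumulation point then has $E=0$. By Lemma A.4, each of its nonzero neurons is captured and satisfies $w_i=\pm|a_i|\bar Qu_{l,j}$ for some $j$. By Lemma A.5, its output on $Q_{l-1}\xi$ is $f_l(\xi)$ for all $\xi$. For $l=D$ this proves the theorem.

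For $l<D$, all signs $s_j$ equal $1$, so $a_i\ge0$. The map $\xi\mapsto U_l\bar\xi$ is onto, so the $2k_l$ functions $\sigma(\pm\langle u_{l,j},\bar\xi\rangle)$ are linearly independent. Comparing coefficients shows that no neuron is captured by $-\bar Qu_{l,j}$, and that $\sum a_i^2=1$ over the neurons captured by $\bar Qu_{l,j}$.

Set $(Q_l)_{ij}=a_i$ if neuron $i$ is captured by $\bar Qu_{l,j}$, and $(Q_l)_{ij}=0$ otherwise. The columns of $Q_l$ are unit vectors with disjoint supports, and the new hidden layer computes $Q_lF_l$. This completes the induction. A union bound over the $D$ phases finishes the proof. ∎

### D.2 Removing the Rank Condition by Padding

Given any teacher, append input blocks $t_1,\dots,t_D$ with $t_l\in\mathbb R^{k_l}$. Let layer $l$ of the padded network act by
$$
(\xi,t_l,\dots,t_D)\longmapsto\big(\sigma(U_l\bar\xi+t_l),\ \sigma(t_{l+1}),\dots,\sigma(t_D)\big).
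$$
Each weight matrix has full row rank, and normalizing the rows by homogeneity preserves this. The padded network agrees with the teacher when all appended inputs are zero. Its layer $l$ has $k_l+\dots+k_D$ neurons, so Theorem 4.7 uses at most $4D\sum_lk_l$ points in total.
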